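# RIGIDITY OF EXTENDED WELL-POSEDNESS FOR QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**2020 AMS Sub. Class.:** 49J40, 49K40, 47H05.

**Key words:** Quasivariational inequalities, extended well-posedness, generic uniqueness, moving sets.

**Abstract:** We study quasivariational inequalities whose parameter is a load ranging over the dual of a Banach space. For any constraint map, either the problem is a variational inequality on a fixed convex set, or the monotone operators that make it extended well-posed are nowhere dense for uniform convergence. For continuous convex-valued constraints on a convex body of $\mathbb R^n$, uniqueness at one load for a dense set of continuous monotone operators already forces generic agreement with a fixed variational inequality. In Hilbert space we find the critical condition number for uniqueness for every constraint map. We also show that continuously varying affine constraints are parallel at all fixed points, provided the problem is uniquely solvable for all loads and all positive definite symmetric operators of condition number at most 400.

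## 1. Introduction

Well-posedness asks that a problem have one solution and that approximate solutions converge to it. Lucchetti & Patrone [8] studied this property for variational inequalities, Zolezzi [16] treated its parametric, or extended, form in optimization, and Fang & Hu [6] considered variational inequalities defined by bifunctions. Lignola [7] carried well-posedness over to quasivariational inequalities (QVI), and Zhang, He & Gao [15] developed the extended version. Corollary 5.4 of [15] ends by asserting that strict monotonicity gives extended well-posedness for continuous convex-valued constraints on a bounded subset of $\mathbb R^n$. It is well known, however, that a strictly monotone QVI can have many solutions, so the constraint map must be restricted.

The standard uniqueness theorems restrict the constraint map and the operator together. For a $\mu$-strongly monotone, $L$-Lipschitz operator on a Hilbert space, Noor & Oettli [12] require the projection onto the constraint set to depend on the state with a small Lipschitz constant $\alpha$. Nesterov & Scrimali [11] reach $\alpha<\mu/L$. For moving sets $\Phi(u)+C$ and gradient operators, Wachsmuth [14] reaches $\operatorname{Lip}\Phi<2\sqrt{\mu L}/(\mu+L)$ and gives examples of sharpness. Dreves [4] uses a nonsingularity condition instead. These results leave open whether some other class of constraint maps is well-posed for all monotone operators, or at least for most.

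We show that the only such maps are those for which the QVI is a variational inequality. For every other map, on any Banach space, the monotone operators that are extended well-posed for all loads are nowhere dense for uniform convergence (Theorem 3.2). For continuous operators and linear loads, this identifies exactly the constraint maps for which the assertion of [15] holds (Corollary 3.3). Section 4 treats a single load, for continuous convex-valued constraints on a convex body of $\mathbb R^n$. Section 5 is set in Hilbert space. It gives the uniqueness threshold for each individual constraint map. It also shows that, for continuously varying affine constraints, unique solvability up to condition number 400 forces the moving-set form assumed in [14].

Two of the ideas have precedents in other subjects. Theorem 3.1 is analogous to Drucker's derivation of convexity and normality from a stability postulate in plasticity [5], and its proof ends with Minty's device [10]. The use of a monotone perturbation to expose a nonmonotone response parallels the converse passivity theorem of Colgate & Hogan [3].

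## 2. Preliminaries

Unless more is assumed, $E$ is a real Banach space, $K\subseteq E$ is nonempty, closed and convex, and $S:K\to2^K$ is any map with nonempty values. Closed balls are written $B(x,r)$. Given $A:K\to E^*$ and a *load* $p\in E^*$, we look for $u\in K$ with

$$\text{(QVI)}_p\qquad u\in S(u)\quad\text{and}\quad\langle Au-p,u-v\rangle\le0,\quad\forall v\in S(u).$$

This is the problem of [15] with $P=E^*$ and $h(p,u,w)=\langle Au-p,w\rangle$. Its solution set is denoted by $\operatorname{Sol}(A,p)$.

For $u\in C\subseteq E$, let $N_C(u)=\{\xi\in E^*:\langle\xi,v-u\rangle\le0,\ \forall v\in C\}$. Put
$$F=\{u\in K:u\in S(u)\},\qquad N(u)=N_{S(u)}(u)\quad(u\in F).$$
Each $N(u)$ is a cone containing $0$, and
$$u\in\operatorname{Sol}(A,p)\iff u\in F\ \text{ and }\ p-Au\in N(u).\tag{2.1}$$

**Definition 2.1** ([15]). Let $p_j\to p$. A sequence $\{u_j\}\subseteq K$ is *approximating* if, for some $\varepsilon_j\downarrow0$,
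$$d(u_j,S(u_j))\le\varepsilon_j\quad\text{and}\quad\langle Au_j-p_j,u_j-v\rangle\le\varepsilon_j,\quad\forall v\in S(u_j).\tag{2.2}$$
The problem is *extended well-posed* if, for each $p$, it has exactly one solution $\sigma_A(p)$ and all such sequences converge to $\sigma_A(p)$. In that case we call $A$ *well-posed*.

Exact solutions for the loads $p_j$ form an approximating sequence. Hence $\sigma_A:E^*\to E$ is continuous whenever $A$ is well-posed.

**Definition 2.2.** The map $S$ is *variational* if $F$ is nonempty, closed and convex, and $N(u)=N_F(u)$ for all $u\in F$. Otherwise $S$ is *genuine*.

*Remark 1.* By (2.1), $S$ is variational exactly when, for all $A$ and $p$, the QVI has the same solutions as the variational inequality on one fixed nonempty closed convex set. For the converse direction, take $A=0$. Such a map need not be constant. An example is $S(u)=\{v\in\mathbb R^n:2\langle u,v\rangle\le1+\|u\|^2\}$, for which $F$ is the Euclidean unit ball.

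**Definition 2.3.** A *ridge operator* has the form $Ru=\varphi(\langle a,u\rangle)a$, where $a\in E^*$, $\|a\|=1$, and $\varphi:\mathbb R\to\mathbb R$ is bounded, continuous and nondecreasing. It is *smooth* if $\varphi\in C^\infty$ and $\varphi'$ has compact support. A class of monotone operators $K\to E^*$ is *admissible* if it is closed under addition of smooth ridge operators.

A ridge operator is the gradient of a convex function. So the monotone operators, the continuous monotone operators, the strongly monotone Lipschitz operators and the gradients of smooth convex functions all form admissible classes.

The finite dimensional results use the assumptions on $K$ and $S$ from [15, Corollary 5.4]:

**(H)** $E=\mathbb R^n$, $K$ is compact, and $S$ is convex-valued, lower semicontinuous and has a closed graph.

Under (H), $\mathcal M$ denotes the complete metric space of continuous monotone operators $K\to\mathbb R^n$ with the uniform distance. The strictly monotone operators form a dense $G_\delta$ in $\mathcal M$. Indeed, positivity of $\langle Au-Aw,u-w\rangle$ for $\|u-w\|\ge1/j$ is an open condition, and $A+tI$ satisfies it for every $t>0$.

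**Lemma 2.4.** *Assume (H), and let $A:K\to\mathbb R^n$ be continuous.*

(i) *([2]) $\operatorname{Sol}(A,p)\ne\emptyset$ for every $p$.*

(ii) *Let $A_j\to A$ uniformly, $p_j\to p$, $u_j\to u$ and $\varepsilon_j\to0$. If (2.2) holds with $A_j$ in place of $A$, then $u\in\operatorname{Sol}(A,p)$.*

*Consequently $N$ has a closed graph, $\operatorname{Sol}(\cdot,p)$ is upper semicontinuous on the continuous operators, and $A$ is well-posed if and only if every load has exactly one solution.*

*Proof.* In (ii), closedness of the graph of $S$ gives $u\in S(u)$. Given $v\in S(u)$, choose $v_j\in S(u_j)$ with $v_j\to v$ and pass to the limit in (2.2). Applying (ii) to $A_j=A=0$ shows that $N$ has a closed graph. The other consequences follow from (ii) and the compactness of $K$. □

**Lemma 2.5.** *Let $G\subseteq E\times E^*$ be monotone and invariant under $(u,\xi)\mapsto(u,\lambda\xi)$ for all $\lambda>0$. Let $C$ be the closed convex hull of its projection to $E$. Then $\xi\in N_C(u)$ for all $(u,\xi)\in G$.*

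*Proof.* For $(w,\eta)\in G$ we have $\langle\xi-\lambda\eta,u-w\rangle\ge0$. Let $\lambda\to0$, and pass to the closed convex hull in $w$. □

## 3. Characterizations of Variational Constraints by Extended Well-Posedness

We first show that the solution map of a single well-posed monotone operator determines whether $S$ is variational.

**Theorem 3.1.** *Let $A$ be monotone and well-posed. Then $S$ is variational if and only if $\sigma_A$ is monotone.*

*Proof.* Write $\sigma=\sigma_A$. If $S$ is variational, then $\sigma$ is the inverse of the monotone operator $A+N_F$.

Conversely, let $\sigma$ be monotone. Take $u,w\in F$, $\xi\in N(u)$, $\eta\in N(w)$ and $\lambda>0$. By (2.1), $u=\sigma(Au+\lambda\xi)$ and $w=\sigma(Aw+\lambda\eta)$. Hence
$$\langle Au-Aw,u-w\rangle+\lambda\langle\xi-\eta,u-w\rangle\ge0.$$
Letting $\lambda\to\infty$ shows that $N$ is monotone. By Lemma 2.5, $N(u)\subseteq N_C(u)$ on $F$, where $C=\overline{\operatorname{conv}}\,F\subseteq K$.

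Now fix $x\in C$ and $\zeta\in N_C(x)$, and put $p=Ax+\zeta$. For $b\in E^*$ and $t>0$, the point $u=\sigma(p+tb)$ satisfies $p+tb\in Au+N_C(u)$. Since $A+N_C$ is monotone,
$$\langle b,\sigma(p+tb)-x\rangle\ge0.$$
Let $t\to0$. As $b$ is arbitrary, $\sigma(p)=x$. Thus $x\in F$ and $\zeta\in N(x)$, which proves $F=C$ and $N=N_F$. □

The main result needs no continuity, convexity or compactness assumption on $S$.

**Theorem 3.2.** *Assume that $S$ is genuine. Let $A$ be monotone and well-posed, and let $\varepsilon>0$.*

(i) *There are a load $q$ and a ridge operator $R$ with $\sup_u\|Ru\|<\varepsilon$ such that $\operatorname{Sol}(A+R,q)$ has at least continuum many points.*

(ii) *There are a smooth ridge operator $R$ with $\sup_u\|Ru\|<\varepsilon$, a bounded set $D\subseteq K$ and a number $\rho>0$ such that no operator $A'$ with*
$$\sup_{u\in D}\|A'u-Au-Ru\|\le\rho\tag{3.1}$$
*is well-posed.*

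*Consequently, for every genuine $S$, the well-posed operators are nowhere dense in every admissible class. This holds both for uniform convergence on $K$ and for uniform convergence on bounded subsets of $K$.*

*Proof.* By Theorem 3.1, $\sigma=\sigma_A$ is not monotone. So there are $q\in E^*$, a unit vector $a\in E^*$ and $\tau>0$ such that the continuous function
$$g(t)=\langle a,\sigma(q-ta)\rangle$$
satisfies $g(0)<g(\tau)$. Divide $[0,\tau]$ into intervals shorter than $\varepsilon$. The increment of $g$ over one of them is positive. After moving $q$, we may therefore assume $\tau<\varepsilon$. For $Ru=\varphi(\langle a,u\rangle)a$, (2.1) gives
$$u\in\operatorname{Sol}(A+R,q)\iff u=\sigma\big(q-\varphi(\langle a,u\rangle)a\big).\tag{3.2}$$

(i) For $c\in[g(0),g(\tau)]$, let $t(c)=\min\{t\in[0,\tau]:g(t)=c\}$. By the intermediate value theorem, $t(\cdot)$ is strictly increasing. It has at most countably many discontinuities, so its continuity points contain a Cantor set $Z$. Extend $t|_Z$ affinely over the bounded gaps of $Z$ and by constants over the two unbounded ones. This gives a continuous nondecreasing function $\varphi:\mathbb R\to[0,\tau]$.

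For $c\in Z$, the point $u_c=\sigma(q-t(c)a)$ satisfies $\langle a,u_c\rangle=c$. These points are distinct, and all of them satisfy (3.2).

(ii) Put $u_1=\sigma(q)$, $u_2=\sigma(q-\tau a)$ and $r=(g(\tau)-g(0))/2$. Then $\|u_2-u_1\|\ge2r$. Choose a nondecreasing $\varphi\in C^\infty$ that equals $0$ on $(-\infty,g(0)+r]$ and equals $\tau$ on $[g(\tau),\infty)$. By (3.2), $u_1,u_2\in\operatorname{Sol}(A+R,q)$. Moreover, $R$ vanishes on $B(u_1,r)$.

Let $D=K\cap B(u_1,\|u_2-u_1\|)$. By continuity of $\sigma$, there is $\rho>0$ such that
$$\|q'-q\|\le2\rho\ \Longrightarrow\ \|\sigma(q')-u_1\|<r.\tag{3.3}$$

Suppose that a well-posed $A'$ satisfies (3.1). The loads
$$p_i=q+A'u_i-Au_i-Ru_i\qquad(i=1,2)$$
lie in $B(q,\rho)$, and $\sigma_{A'}(p_i)=u_i$ by (2.1). Since $\sigma_{A'}$ is continuous, some $p$ on the segment $[p_1,p_2]$ has a solution $u=\sigma_{A'}(p)$ with $\|u-u_1\|=r$.

At this point $u\in D$ and $Ru=0$. Hence $q'=p-A'u+Au$ satisfies $\|q'-q\|\le2\rho$. But $u=\sigma(q')$ by (2.1), which contradicts (3.3).

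Finally, consider a nonempty open subset of an admissible class, in either topology. If it contains a well-posed operator, then by (ii) it contains a nonempty open set with no well-posed operator. This proves nowhere density. □

**Corollary 3.3.** *Under (H), the following are equivalent:*

(i) *$S$ is variational;*

(ii) *every continuous strictly monotone operator is well-posed;*

(iii) *the well-posed operators are dense in some nonempty open subset of $\mathcal M$.*

*If they fail, then every $A$ in a dense open subset of $\mathcal M$ has a load with at least two solutions.*

*Proof.* A strictly monotone variational inequality has at most one solution, so (i) implies (ii) by Lemma 2.4. Strictly monotone operators are dense, so (ii) implies (iii). Theorem 3.2 shows that (iii) implies (i). The last assertion follows from Theorem 3.2 and Lemma 2.4. □

*Remark 2.* At a load with two solutions, the approximate solution sets $T(\delta,\varepsilon)$ of [15] have diameters bounded away from zero. By Baire's theorem, given countably many genuine maps on $K$ satisfying (H), a generic strictly monotone $A\in\mathcal M$ has such a load for each of them.

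*Example 3.1.* Let $K=[0,1]$, $S(u)=[0,u]$, $Au=u$ and $p=1$. Every point of $K$ is a solution. So the last assertion of [15, Corollary 5.4] fails as stated.

*Example 3.2.* The nowhere dense set of Theorem 3.2 need not be empty. Let $K=\mathbb R^2$, $m>0$ and $S(u)=\{v:v_2=m|u_1|\}$. Then $F$ is the graph of $m|\cdot|$, so $S$ is genuine. For $A=I$, condition (2.2) forces the first coordinates of the point and of the load to agree, and the second coordinate of the point to be within $\varepsilon_j$ of the graph. Hence $I$ is well-posed, with $\sigma_I(p)=(p_1,m|p_1|)$. However small $m$ is, a uniformly small smooth convex gradient added to $I$ destroys well-posedness.

## 4. Characterization of Generic Uniqueness

Definition 2.1 concerns all loads at once. We now fix the load $0$ and ask only that densely many operators have a unique solution. Let $\operatorname{VI}(A,C)=\{u\in C:-Au\in N_C(u)\}$.

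**Theorem 4.1.** *Assume (H) and $\operatorname{int}K\ne\emptyset$. The following are equivalent:*

(i) *the set $\mathcal U=\{A\in\mathcal M:\operatorname{Sol}(A,0)\text{ is a singleton}\}$ is dense in $\mathcal M$;*

(ii) *there is a nonempty compact convex set $C\subseteq F$ such that $\operatorname{Sol}(A,0)=\operatorname{VI}(A,C)$ for all $A$ in a dense $G_\delta$ subset of $\mathcal M$.*

*In this case $C$ can be chosen so that $\operatorname{VI}(A,C)\subseteq\operatorname{Sol}(A,0)$ for every operator $A$.*

*Proof.* Assume (ii). The given $G_\delta$ meets the strictly monotone operators in a dense set. For these operators a solution exists by Lemma 2.4 and is unique. So (i) holds.

Assume (i), and put
$$G=\{(u,-Au):A\in\mathcal U,\ u\in\operatorname{Sol}(A,0)\}.$$
We claim that $G$ is monotone. Otherwise there are $A_1,A_2\in\mathcal U$, with solutions $u_1,u_2$, such that $\langle A_1u_1-A_2u_2,u_1-u_2\rangle>0$. Choose $r>0$ so that the sets $U_i=K\cap B(u_i,2r)$ are disjoint and
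$$\langle A_1x-A_2y,x-y\rangle>0,\qquad\forall x\in U_1,\ y\in U_2.\tag{4.1}$$

By Lemma 2.4, there is $\gamma>0$ such that every continuous operator within $\gamma$ of $A_i$ has all its solutions in $B(u_i,r)$. Suppose that a continuous operator $A$ satisfies
$$\|Au-A_iu\|\le\gamma\quad\text{on }K\cap B(u_i,r),\qquad i=1,2.\tag{4.2}$$
Let $\pi$ be the projection onto $B(0,\gamma)$. The operator $A_i+\pi\circ(A-A_i)$ has a solution. That solution lies in $B(u_i,r)$, where this operator equals $A$. So (4.2) implies that $A$ has two solutions.

It therefore suffices to find $A\in\mathcal M$ satisfying (4.2) with $\gamma/2$ in place of $\gamma$, since a neighborhood of $A$ then misses $\mathcal U$.

By (4.1), the union of the graphs of $A_1|_{U_1}$ and $A_2|_{U_2}$ is monotone. Extend it to a maximal monotone operator on $\mathbb R^n$. The Yosida approximation $Y_\lambda$ of this extension is monotone, Lipschitz and defined everywhere [1, Chapter 23]. It satisfies
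$$Y_\lambda(y+\lambda A_iy)=A_iy,\qquad y\in U_i.$$
Fix a ball $B(z,\rho)\subseteq K$ and a number $M>\max_i\sup_K\|A_i\|$. For $s\in(0,1)$ with $s\operatorname{diam}K\le r$, define
$$\lambda=s\rho/M,\qquad Au=Y_\lambda\big((1-s)u+sz\big).$$
Then $A\in\mathcal M$.

Let $u\in K\cap B(u_i,r)$ and $x=(1-s)u+sz$. We have
$$B(x,s\rho)\subseteq K\cap B(u,s\operatorname{diam}K)\subseteq U_i.$$
The map $y\mapsto x-\lambda A_iy$ sends $B(x,s\rho)$ into itself, so it has a fixed point $y$ by Brouwer's theorem. Thus $Au=A_iy$ with $\|y-u\|\le s\operatorname{diam}K$. For small $s$, uniform continuity of $A_i$ gives (4.2) with $\gamma/2$. This proves the claim.

The set $\mathcal U$ is invariant under multiplication by positive numbers. So Lemma 2.5 applies to $G$ and gives a compact convex set $C\subseteq K$. The set $G$ lies in the graphs of both $N_C$ and $N$.

Fix $x\in C$ and $\zeta\in N_C(x)$. Approximate the operator $u\mapsto u-x-\zeta$ by members of $\mathcal U$, and let $u$ be a cluster point of their solutions. Both graphs are closed, so $u\in C\cap F$ and
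$$x+\zeta-u\in N_C(u)\cap N(u).$$
Monotonicity of $N_C$ gives $-\|u-x\|^2\ge0$. Hence $u=x$, so $x\in F$ and $\zeta\in N(x)$.

It follows that $\operatorname{VI}(A,C)\subseteq\operatorname{Sol}(A,0)$ for every $A$. Equality holds on $\mathcal U$, because $G$ lies in the graph of $N_C$. Finally, $\mathcal U$ is a $G_\delta$, since each condition $\operatorname{diam}\operatorname{Sol}(A,0)<1/j$ is open by Lemma 2.4. □

The next example shows that (ii) cannot be strengthened to "$S$ is variational".

*Example 4.1.* Let $K$ be the unit disc and $S(u)=\{v\in K:v_2\le u_2+\|u\|\}$. Then (H) holds, $F=K$, and $N(u)=N_K(u)$ for $u\ne0$. Since $N(0)=\{0\}\times[0,\infty)$, the map $S$ is genuine. Yet $\mathcal U$ contains every strictly monotone $A\in\mathcal M$ for which $A(0)$ has a nonzero first coordinate, and these operators are dense.

## 5. Conditions for Uniqueness at a Bounded Condition Number

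In this section $E$ is a Hilbert space, identified with its dual. Let $\theta(S)$ be the least $\theta\in[0,1]$ such that
$$\langle\xi-\eta,u-w\rangle\ge-\theta\|\xi-\eta\|\,\|u-w\|\tag{5.1}$$
for all $u,w\in F$, $\xi\in N(u)$ and $\eta\in N(w)$.

**Theorem 5.1.** *Let $0<\mu\le L$, and let the class $\mathcal C$ and the number $c$ be as in one of the following cases:*

(i) *$\mathcal C$ consists of the $\mu$-strongly monotone, $L$-Lipschitz operators on $E$, and $c=\mu/L$;*

(ii) *$\mathcal C$ consists of the gradients among these operators, and $c=2\sqrt{\mu L}/(\mu+L)$.*

*If $\theta(S)<c$, then every $A\in\mathcal C$ has at most one solution for each load. If $\theta(S)>c$, then some linear $A\in\mathcal C$ has two solutions for some load.*

*Proof.* For $A\in\mathcal C$ and $u\ne w$, the angle between $Au-Aw$ and $u-w$ has cosine at least $c$. This is immediate in case (i). In case (ii), the Baillon–Haddad theorem [1, Chapter 18] shows that $A-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz, as is also used in [14]. So the angle is acute, with sine at most $(L-\mu)/(L+\mu)$.

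If $u\ne w$ both solve the problem with load $p$, apply (5.1) to $\xi=p-Au$ and $\eta=p-Aw$. This gives $c\le\theta(S)$, and the first assertion follows.

Now let $\theta(S)>c$. Choose $u,w,\xi,\eta$ so that $x=u-w$ and $y=\eta-\xi$ are nonzero and make an angle with cosine greater than $c$. It suffices to find a linear $A\in\mathcal C$ with $Ax=\lambda y$ for some $\lambda>0$. Then $u$ and $w$ both solve the problem with load $Au+\lambda\xi=Aw+\lambda\eta$.

In case (i), take $A=LU$. Here $U$ is the rotation of $\operatorname{span}\{x,y\}$ taking $x/\|x\|$ to $y/\|y\|$, extended by the identity on the orthogonal complement.

In case (ii), the bound on the angle gives $\lambda>0$ such that $d=\lambda y-\frac{L+\mu}2x$ has norm at most $\frac{L-\mu}2\|x\|$. There is a symmetric operator $W$ with $Wx=d$ and $\|W\|=\|d\|/\|x\|$, namely a multiple of a reflection or of the identity. Take $A=\frac{L+\mu}2I+W$. □

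*Remark 3.* Under (H), Lemma 2.4 makes these thresholds for extended well-posedness as well. They also contain the uniqueness statements of [11, 14] quoted in the introduction. Suppose that $S$ has closed convex values and that the projections satisfy $\|P_{S(u)}z-P_{S(w)}z\|\le\alpha\|u-w\|$ for all $z$. For moving sets this holds with $\alpha=\operatorname{Lip}\Phi$. Given $u,w,\xi,\eta$ as in (5.1) and $t>0$, the point $y=P_{S(w)}(u+t\xi)$ satisfies
$$\|y-u\|\le\alpha\|u-w\|,\qquad\langle u-y+t(\xi-\eta),y-w\rangle\ge0.$$
Dividing by $t$ and letting $t\to\infty$ gives $\theta(S)\le\alpha$.

For $\kappa\ge1$, we say that $S$ has property $(U_\kappa)$ if the QVI has exactly one solution for every load and every symmetric linear operator with spectrum in $[1,\kappa]$. By Theorem 5.1,
$$(U_\kappa)\ \Longrightarrow\ \theta(S)\le\frac{2\sqrt\kappa}{\kappa+1}.\tag{5.2}$$
For large $\kappa$ this makes $F$ nearly convex, in the manner of Michael's paraconvex sets [9].

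**Corollary 5.2.** *Let $S$ have property $(U_\kappa)$ with $\kappa>1$, and let $X\subseteq F$ lie in a ball of radius $r$. Then*
$$d(z,F)\le\frac{2\sqrt\kappa}{\kappa-1}\,r,\qquad\forall z\in\operatorname{conv}X.$$
*Even in $\mathbb R^2$, the constant cannot be replaced by one smaller than $2\sqrt\kappa/(\kappa+1)$.*

*Proof.* Write $\theta=\theta(S)$, and let $z=\sum\lambda_ix_i$ be a convex combination of points of $X$. Let $u$ be the solution for $A=I$ and load $z$, so that $\xi=z-u\in N(u)$. By (5.1) with $\eta=0$,
$$\|\xi\|^2=\sum\lambda_i\langle\xi,x_i-u\rangle\le\theta\|\xi\|\Big(\sum\lambda_i\|x_i-u\|^2\Big)^{1/2}\le\theta\|\xi\|\big(r^2+\|\xi\|^2\big)^{1/2}.$$
Hence $\|\xi\|\le\theta r/\sqrt{1-\theta^2}$, and (5.2) gives the bound.

In Example 3.2, $N(u)$ is the vertical axis and $\theta=m/\sqrt{1+m^2}$. The problem for a matrix $A$ reduces to $A_{11}t+A_{12}m|t|=p_1$. Suppose that $\theta<2\sqrt\kappa/(\kappa+1)$ and that $A$ is symmetric with spectrum in $[1,\kappa]$. The left side is then injective in $t$ by Theorem 5.1. Being linear on each half-line, it is also surjective, so $(U_\kappa)$ holds. For $X=\{(\pm1,m)\}$ and $z=(0,m)$ we have $r=1$ and $d(z,F)=\theta$. □

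For equality constraints, a finite $\kappa$ already gives an exact conclusion, independently of the dimension.

**Theorem 5.3.** *Let $K=E$, and assume that:*

(i) *for $u\in F$, we have $S(u)=u+V(u)$ with $V(u)$ a closed linear subspace;*

(ii) *the orthogonal projection onto $V(u)$ is norm continuous in $u\in F$;*

(iii) *$S$ has property $(U_{400})$.*

*Then $V(u)$ is a single subspace $V$, and $F$ is the graph of a Lipschitz map $\Phi:V\to V^\perp$. For all data, the QVI has the same solutions as the one with the moving set $u\mapsto\Phi(P_Vu)+V$.*

*Proof.* By (5.2), $\theta(S)\le40/401<1/10$. Since $N(u)=V(u)^\perp$ is a subspace, we may change the signs of $\xi$ and $\eta$ in (5.1). Thus
$$|\langle\xi-\eta,u-w\rangle|\le\tfrac1{10}\|\xi-\eta\|\,\|u-w\|.\tag{5.3}$$
Let $Jx$ be the solution for $A=I$ and load $x$, so that $x-Jx\in N(Jx)$.

Translate an arbitrary point of $F$ to $0$. Let $P$ and $Q$ be the orthogonal projections onto $N(0)$ and $V(0)$. From (5.3) with $w=0$ we get
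$$\|Py\|\le\tfrac1{10}\|y\|\quad(y\in F),\qquad0.99\,\|Jx\|^2\le\|x\|^2\quad(x\in E).\tag{5.4}$$

*Step 1: all normal spaces are close to $N(0)$.* Put
$$\omega(r)=\sup\{\|Q\xi\|:u\in F,\ \|u\|\le r,\ \xi\in N(u),\ \|\xi\|\le1\}.$$
By (ii), $\omega(r)\le1/2$ for small $r>0$. We show that $\omega(r)\le1/2$ implies $\omega(5r/4)\le1/2$.

Take a unit vector $e\in V(0)$, and put $y=J(0.99re)$ and $\zeta=0.99re-y\in N(y)$. By (5.4), $\|y\|\le r$ and $\|P\zeta\|=\|Py\|\le r/10$. Since $\|Q\zeta\|\le\|\zeta\|/2$, we get $\|\zeta\|\le0.12r$.

Let $u\in F$ with $\|u\|\le5r/4$, and let $\xi\in N(u)$ with $\|\xi\|\le1$. By (5.3),
$$0.99r\,|\langle\xi,e\rangle|\le|\langle\xi,y-u\rangle|+|\langle\xi,u\rangle|+\|\zeta\|\le0.225r+0.125r+0.12r.$$
So $|\langle\xi,e\rangle|<1/2$. By iteration, $\omega(r)\le1/2$ for all $r$. In particular,
$$\beta=\sup\{\|Q\xi\|:u\in F,\ \xi\in N(u),\ \|P\xi\|\le1\}\le1/\sqrt3.$$

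*Step 2: $\beta=0$.* Let $\xi\in N(u)$, and put $\eta=P\xi$ and $e=Q\xi$. Suppose that $\|\eta\|\le1$ and $e\ne0$. For $t>0$, define
$$y=t^{-1}J\big(t(\eta+2e)\big),\qquad\zeta=\eta+2e-y\in N(ty).$$
By (5.4), $y$ stays bounded as $t\to\infty$. Apply (5.3) to the pair $(ty,\zeta)$, first with $(0,\eta)$ and then with $(u,\xi)$. After division by $t$,
$$|\langle2e-y,y\rangle|\le\tfrac1{10}\|2e-y\|\,\|y\|,\qquad|\langle e-y,y\rangle|\le\tfrac1{10}\|e-y\|\,\|y\|+O(1/t).$$
Therefore
$$\|y\|^2=\langle2e-y,y\rangle-2\langle e-y,y\rangle\le\tfrac1{10}\|y\|\big(4\|e\|+3\|y\|\big)+O(1/t).$$
This gives $\limsup_{t\to\infty}\|y\|\le\frac47\|e\|$, so $\|y\|\le0.6\|e\|$ for large $t$. For such $t$,
$$\|Q\zeta\|\ge1.4\|e\|,\qquad\|P\zeta\|\le1+\tfrac1{10}\|y\|\le1.06.$$
Hence $\beta\ge1.3\|e\|$. Taking the supremum over $\xi$ gives $\beta\ge1.3\beta$, and so $\beta=0$.

We have shown that $N(u)\subseteq N(0)$ for every $u\in F$. The base point was arbitrary, so all the spaces $N(u)$ coincide, and $V(u)=V$.

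For $v\in V$ we have $v-Jv\in V^\perp$, so $Q(F)=V$. By (5.3), $\|P(u-w)\|\le\|u-w\|/10$ for $u,w\in F$. Thus $F$ is the graph of a Lipschitz map $\Phi:V\to V^\perp$. The moving set $\Phi(Qu)+V$ has the same $F$ and $N$ as $S$, and (2.1) completes the proof. □

We have not determined the least constant that can replace 400. The last example shows that $(U_1)$ is not enough. It uses the classical Hopf-type fibration of $\mathbb R^3$ by skew lines; see [13].

*Example 5.1.* On $K=\mathbb R^3$, let $n(u)=(-u_2,u_1,1)$ and $S(u)=\{v:\langle n(u),v\rangle=0\}$. Then $F=\{u_3=0\}$ and $N(u)=\mathbb R\,n(u)$. For $A=I$, the equation $p=u+tn(u)$ reads
$$t=p_3,\qquad(1+it)(u_1+iu_2)=p_1+ip_2.$$
It has exactly one solution for every $p$. Assumptions (i) and (ii) of Theorem 5.3 hold, but no two of the planes $S(u)$, $u\in F$, are parallel.

## References

[1] H.H. BAUSCHKE AND P.L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

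[2] D. CHAN AND J.S. PANG, The generalized quasi-variational inequality problem, *Math. Oper. Res.*, **7** (1982), 211–222.

[3] J.E. COLGATE AND N. HOGAN, Robust control of dynamically interacting systems, *Internat. J. Control*, **48** (1988), 65–88.

[4] A. DREVES, Uniqueness for quasi-variational inequalities, *Set-Valued Var. Anal.*, **24** (2016), 285–297.

[5] D.C. DRUCKER, A more fundamental approach to plastic stress-strain relations, *Proc. First U.S. National Congress of Applied Mechanics* (1951), ASME, 487–491.

[6] Y.P. FANG AND R. HU, Parametric well-posedness for variational inequalities defined by bifunctions, *Comput. Math. Appl.*, **53** (2007), 1306–1316.

[7] M.B. LIGNOLA, Well-posedness and L-well-posedness for quasivariational inequalities, *J. Optim. Theory Appl.*, **128** (2006), 119–138.

[8] R. LUCCHETTI AND F. PATRONE, A characterization of Tyhonov well-posedness for minimum problems, with applications to variational inequalities, *Numer. Funct. Anal. Optim.*, **3** (1981), 461–476.

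[9] E. MICHAEL, Paraconvex sets, *Math. Scand.*, **7** (1959), 372–376.

[10] G.J. MINTY, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.

[11] YU. NESTEROV AND L. SCRIMALI, Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.*, **31** (2011), 1383–1396.

[12] M.A. NOOR AND W. OETTLI, On general nonlinear complementarity problems and quasi-equilibria, *Le Matematiche*, **49** (1994), 313–331.

[13] V. OVSIENKO AND S. TABACHNIKOV, On fibrations with flat fibres, *Bull. Lond. Math. Soc.*, **45** (2013), 625–632.

[14] G. WACHSMUTH, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, *Calc. Var. Partial Differential Equations*, **59** (2020), Art. 82; arXiv:1909.02934.

[15] K. ZHANG, Z.-Q. HE AND D.-P. GAO, Extended well-posedness for quasivariational inequalities, *J. Inequal. Pure Appl. Math.*, **10**(4) (2009), Art. 107.

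[16] T. ZOLEZZI, Extended well-posedness of optimization problems, *J. Optim. Theory Appl.*, **91** (1996), 257–266.
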